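# Interactions can remove the system size from the cost of random product formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single circuit sampled by qDRIFT approximates an $n$-qubit evolution on a fixed input with $O(\lambda^2t^2/\epsilon^2)$ gates, where $\lambda$ is the total interaction strength. The known guarantee for all inputs at once costs $n$ times more, and it is tight for certain commuting Hamiltonians. We ask whether interacting systems pay this factor. For circuits of at least $n^6$ gates, we replace $n$ by $1+n\rho$, where $\rho\le1$ is an out-of-time-order norm of the simulated dynamics. The factor then disappears in three settings. The first is almost every quartic fermionic Hamiltonian with sufficiently spread couplings, including a typical SYK model, at sufficiently late times. The second is a random density interaction between delocalized orbitals, at all times $t\ge n^{17}$. The third is the XXZ ring of odd length with anisotropy $0<|\Delta|\le cn^{-8}$, at all times $t\ge n^8/|\Delta|$. In contrast, free fermions with spread couplings, including the same ring at $\Delta=0$, pay the factor $n$ at every time. The proofs combine a Fock space method for matrix concentration with a rough path estimate for products.

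## I. Introduction

Digital quantum simulation replaces an evolution $U=e^{-iHt}$ by a circuit $V$ of simple gates. The strongest common requirement is $\|V-U\|\le\epsilon$ in operator norm. It controls the diamond distance, so the same circuit can be used on any input and inside any larger algorithm.

Product formulas build $V$ from exponentials of the individual terms of $H=\sum_{j=1}^Lh_j$. Trotter–Suzuki formulas visit all $L$ terms [1]. Campbell's qDRIFT [2] samples them instead.

> **Algorithm (qDRIFT).** Let $\lambda=\sum_j\|h_j\|$, $p_j=\|h_j\|/\lambda$ and $\hat h_j=h_j/\|h_j\|$. Given a time $t>0$ and a gate count $N$, set $\theta=\lambda t/N$. Draw $j_1,\dots,j_N$ independently from $p$. Output $V=V_N\cdots V_1$, where $V_k=e^{-i\theta\hat h_{j_k}}$.

The channel obtained by averaging over $V$ has error $\epsilon$ with $O(\lambda^2t^2/\epsilon)$ gates [2]; see [3] for lower bounds. Chen, Huang, Kueng and Tropp [4] analyzed one realization of $V$ on $n$ qubits. They obtained the gate counts

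$$
O(\lambda^2t^2/\epsilon^2)\quad\text{for a fixed input},\qquad O(n\lambda^2t^2/\epsilon^2)\quad\text{for all inputs}. \tag{1}
$$

They proved that the factor $n$ is necessary for two commuting Hamiltonians, and they observed it numerically in a Heisenberg chain at $\lambda t=6$.

In these examples a sampling error has little or no opportunity to spread. In a long simulation of an interacting system, each error is transformed by all of the evolution that follows it. Can the simulated dynamics make the worst input as easy as a fixed one?

We show that it can, with no change to the algorithm. Table I lists the factor that multiplies $\lambda^2t^2/\epsilon^2$ when all inputs must be simulated accurately.

| Hamiltonian | Times | Factor | Source |
|---|---|---|---|
| Arbitrary | all | $O(n)$ | [4] |
| Arbitrary, with $N\ge n^6$ | all | $O(1+n\rho)$ | Theorem 1 |
| Generic quartic fermions, spread couplings | $t\ge t_0(H)$ | $O(1)$ | Theorem 2 |
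| Random density interaction, delocalized orbitals | $t\ge n^{17}$ | $O(1)$ | Theorem 3 |
| XXZ ring, $n$ odd, $0<\lvert\Delta\rvert\le cn^{-8}$ | $t\ge n^8/\lvert\Delta\rvert$ | $O(1)$ | Theorem 4 |
| Free fermions, spread couplings | all | $\Omega(n)$ | Theorem 5 |

*Table I. Cost of one qDRIFT circuit in operator norm. Section II gives the precise hypotheses.*

Most refinements of product formula bounds change the error measure. They treat random inputs [5–7], or particular states and observables [8,9]. Ref. [8] relates the Trotter error of an observable to scrambling. We keep the operator norm, for which (1) remains the bound in use [10].

On the mathematical side, the factor $n$ is the logarithm of the dimension in a matrix concentration inequality. Noncommutativity is known to remove this logarithm for many random sums [11,12]. The closest tool is due to Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [13]. They bound a Gaussian matrix series through creation operators on Fock space and the partial transpose of a matrix of products. We take both ideas from them. Our contributions are an inequality for time-ordered unitary products, and proofs that Hamiltonian evolution makes the relevant parameter small.

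**Roadmap.** Section II states the results, and Section III explains the mechanism. Section IV discusses limitations. Appendix A collects standard tools. Appendices B and C prove the upper and lower bounds.

## II. Main results

Throughout, $n\ge3$ and $0<\epsilon\le1$. The symbols $C,c$ denote positive absolute constants, and $\lesssim$ hides such a constant. We say that $N$ gates *suffice* if

$$\Pr\big[\|V-U\|\le\epsilon\big]\ge1-e^{-n}.$$

### A. Gate complexity from an out-of-time-order norm

Sampling the term $j$ replaces $H/\lambda$ by $\hat h_j$. The resulting error is $Y_j=\hat h_j-H/\lambda$.

More generally, a *family* is a tuple $G=(G_j)$ of Hermitian matrices with $\sum_jp_jG_j=0$. Write

$$\nu(G)=\Big\|\sum_jp_jG_j^2\Big\|,\qquad G(x)=e^{iHs}G_je^{-iHs}\quad\text{for }x=(j,s).$$

Choose two time windows of length $\tau$. Let $x,x'$ be independent, with indices drawn from $p$ and times uniform in the respective windows. Define

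$$
\chi_\tau(G)=\sup\big|\mathbb E\,\langle\psi(x'),\,G(x)G(x')\,\phi(x)\rangle\big|. \tag{2}
$$

The supremum runs over both windows and all vector-valued functions with $\mathbb E\|\phi(x)\|^2=\mathbb E\|\psi(x')\|^2=1$. The arguments alternate as $x',x,x',x$, as in an out-of-time-order correlator. This is a dynamical version of the partial transpose parameter of [13]. We allow a part of small variance to be set aside:

$$
\rho(\tau)=\min_G\big\{\chi_\tau(G)+\nu(Y-G)\big\}. \tag{3}
$$

The choice $G=0$ gives $\rho(\tau)\le\nu(Y)\le1$.

**Theorem 1 (Gate complexity for all inputs).** *For any $n$-qubit Hamiltonian and any $t>0$, let $\kappa=1+n\rho(t/n^4)$. Then*

$$N\ge\max\{C\kappa\lambda^2t^2/\epsilon^2,\ n^6\}$$

*gates suffice.*

Thus $\rho=O(1/n)$ brings the cost for all inputs down to the fixed-input cost in (1). The condition $N\ge n^6$ will hold automatically in Theorems 2–4.

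### B. Interacting fermions with spread couplings

Let $\gamma_1,\dots,\gamma_{2n}$ be Majorana operators, with $\gamma_\mu^2=\mathbb 1$. For a set $A$ of two or four indices, let $\Gamma_A$ be the ordered product of its Majoranas, multiplied by $i$ when $|A|=2$. Consider

$$
H=\sum_{|A|\in\{2,4\}}J_A\Gamma_A,\qquad
\eta=\frac{n\max_{|A|=2}|J_A|+n^2\max_{|A|=4}|J_A|}{\lambda}. \tag{4}
$$

The couplings are real, and qDRIFT samples the terms $J_A\Gamma_A$.

**Theorem 2 (Generic interactions at late times).** *Fix any quadratic couplings. For Lebesgue-almost every choice of quartic couplings, there is a finite $t_0(H)$ such that $N\ge C(1+n\eta)\lambda^2t^2/\epsilon^2$ gates suffice for every $t\ge t_0(H)$.*

The factor is therefore bounded whenever $\eta=O(1/n)$. The SYK model has no quadratic part and i.i.d. centered Gaussian quartic couplings. It has $\eta=O(\sqrt{\log n}/n^2)$ with probability tending to one.

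The proof resolves individual energy gaps, so the value of $\lambda t_0$ that it supplies is at least exponential in $n$. For a solvable interaction, polynomial time is enough.

**Theorem 3 (Density interactions).** *Let $\tilde\gamma_\mu=\sum_{\mu'}O_{\mu\mu'}\gamma_{\mu'}$, where $O$ is a fixed orthogonal matrix with entries of modulus at most $n^{-1/2}$. Put $\tilde Z_k=i\tilde\gamma_{2k-1}\tilde\gamma_{2k}$ and*

$$H=\sum_{k<l}w_{kl}\tilde Z_k\tilde Z_l,$$

*with independent standard Gaussian $w_{kl}$. Decompose $H$ as in (4). With probability $1-O(1/n)$ over $w$, $N\ge C\lambda^2t^2/\epsilon^2$ gates suffice for every $t\ge n^{17}$.*

The discrete Hartley transform is an admissible $O$ for every $n$.

### C. A spin chain at polynomial times

The XXZ ring has the $n$ terms

$$
h_j=\tfrac12\big(\sigma^x_j\sigma^x_{j+1}+\sigma^y_j\sigma^y_{j+1}+\Delta\,\sigma^z_j\sigma^z_{j+1}\big),\qquad j\in\mathbb Z_n. \tag{5}
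$$

**Theorem 4 (A weak interaction removes the factor $n$).** *Let $n$ be odd and $0<|\Delta|\le cn^{-8}$. For the ring (5), $N\ge C\lambda^2t^2/\epsilon^2$ gates suffice for every $t\ge n^8/|\Delta|$.*

For $\Delta=cn^{-8}$, the threshold time is $O(n^{16})$. Since this chain is integrable, the effect does not require chaos.

### D. When the factor $n$ is necessary

As in [4], lower bounds concern the expected operator norm error of qDRIFT.

**Theorem 5 (Free fermions at all times).** *Fix $K\ge1$. Let $H$ be either the ring (5) at $\Delta=0$, or a purely quadratic Hamiltonian (4) with $\sum_{A\ni\mu}|J_A|\le K\lambda/n$ for every $\mu$. There are constants $C_K,c_K>0$ such that, whenever $n\ge C_K$, $t>0$ and $N\ge C_Kn(1+\lambda t)$,*

$$\mathbb E\|V-U\|\ge c_K\min\Big\{1,\sqrt{n\lambda^2t^2/N}\Big\}.$$

The late-time cost is thus discontinuous at the free point. For the XXZ ring, compare Theorems 4 and 5. A quadratic Hamiltonian with all couplings of equal modulus also pays the factor $n$ at all times. By Theorem 2, almost every sufficiently small quartic perturbation eventually removes it.

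On a chain, some waiting time is unavoidable.

**Theorem 6 (Early times).** *For the ring (5) with $|\Delta|\le1$ and any $t>0$,*

$$\liminf_{N\to\infty}\frac{\sqrt N}{\lambda t}\,\mathbb E\|V-U\|\ge c\sqrt{\frac{n}{t+\log n}}-C.$$

An error of order $\lambda t/\sqrt N$ therefore requires $t=\Omega(n)$. This is consistent with the short-time numerics of [4].

## III. Instructive examples and proof idea

This section is informal, and the proofs do not rely on it.

### A. The error as a random Hamiltonian

To first order, $U^\dagger V-\mathbb 1$ equals $-i\theta S$. Here $S$ is the sum of the $N$ sampling errors, each evolved to the time at which it occurs. On a fixed state, $S$ has size $O(\sqrt N)$.

For $H=\sum_j\sigma_j^z$, the matrix $S$ consists of $n$ commuting fields of size $\sqrt{N/n}$. One state aligns with all of them, so $\|S\|\approx\sqrt{nN}$. For free fermions, $S$ stays quadratic. After a change of modes, it again consists of $n$ commuting fields.

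In an energy eigenbasis, the entry $(a,b)$ of an error oscillates at frequency $E_a-E_b$. Free particles repeat each frequency exponentially often, because the energy of a hop ignores the other particles. Interactions split these frequencies. Over a long time, different entries of $S$ decorrelate, and $S$ resembles a Wigner matrix. The norm of such a matrix is comparable to its size on a fixed state.

### B. Proof idea for the upper bounds

Resolving all energy gaps takes exponential time. However, (2) involves only two consecutive transitions. Lemma 4 shows that it is enough to resolve the transitions within two steps of each eigenstate. In Theorems 3 and 4 there are polynomially many of these. For the XXZ ring, their frequencies are separated because no two chords of a regular polygon with an odd number of vertices are perpendicular.

The other difficulty is the passage from $S$ to the full product. The general linearization error in Lemma 3 is $n\lambda^2t^2/N$. At our target gate count this is of order $n\epsilon^2$, which is too large. We therefore bound the first two orders of the Dyson series on every dyadic time interval. A deterministic recursion, in the manner of rough path theory [14], then controls all higher orders.

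## IV. Discussion and outlook

The gap between the two counts in (1) depends on the simulated dynamics. It persists for free fermions with spread couplings, and it closes at late times in the interacting models above.

These results concern the accuracy of qDRIFT. We do not claim that qDRIFT is the cheapest simulation method at these times, where high-order formulas scale better in $t$. The powers of $n$ have not been optimized. We have not proved a polynomial threshold time for SYK, or any improvement for the XXZ ring at an anisotropy independent of $n$. By Theorem 1, a bound $\rho(\tau)=O(1/n)$ at a polynomial $\tau$ would settle either case.

## Appendix A: Standard tools

**Fact 1 (Montgomery–Vaughan [15]).** If the real numbers $\omega_r$ are pairwise at least $\delta$ apart, and $s$ is uniform in an interval of length $\tau$, then

$$\mathbb E\Big|\sum_rz_re^{i\omega_rs}\Big|^2\le\Big(1+\frac{2\pi}{\delta\tau}\Big)\sum_r|z_r|^2.$$

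**Fact 2 (Rellich; see [16]).** For Hermitian matrices $D$ and $H_0$, the eigenvalues of $D+uH_0$ can be labeled as real analytic functions of $u\in\mathbb R$.

**Fact 3 (Random signs [17,18]).** Let $\varepsilon_k$ be independent uniform signs. For fixed Hermitian $2^n\times2^n$ matrices $X_k$,

$$\Big(\sum_k2^{-n}\operatorname{tr}X_k^2\Big)^{1/2}\lesssim\mathbb E\Big\|\sum_k\varepsilon_kX_k\Big\|\lesssim\Big(n\sum_k\|X_k\|^2\Big)^{1/2}.$$

For independent centered random $X_k$, independent of the signs, $\mathbb E\|\sum_k\varepsilon_kX_k\|\le2\,\mathbb E\|\sum_kX_k\|$.

**Fact 4 (Lieb–Robinson [19,20]).** Let $H$ be a nearest-neighbor Hamiltonian on a ring, with $\|h_j\|\le2$. Let $X$ be traceless, Hermitian and supported on one bond, with $\|X\|\le1$. If $|s|\le t$ and $w\ge C(t+\log n)$, then $e^{iHs}Xe^{-iHs}$ is within $1/n$ of a traceless Hermitian operator supported within distance $w$ of that bond.

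## Appendix B: Technical details and proofs

### 1. Proof of Theorem 1

#### a. Interaction picture

Put $t_k=kt/N$, $w_k=e^{iHt_k}V_ke^{-iHt_{k-1}}$ and $W=w_N\cdots w_1=U^\dagger V$. Define

$$y_k=\frac Nt\int_{t_{k-1}}^{t_k}Y(j_k,s)\,ds.$$

These matrices are independent, centered and Hermitian, with $\|y_k\|\le2$. The unitary

$$w(s)=e^{iHs}e^{-i\lambda(s-t_{k-1})\hat h_{j_k}}e^{-iHt_{k-1}}$$

solves $w'=-i\lambda Y(j_k,s)w$ with $w(t_{k-1})=\mathbb 1$. Iterating the integral equation once gives

$$
\|w_k-\mathbb 1+i\theta y_k\|\le2\theta^2. \tag{6}
$$

**Lemma 1.** *If $\tau'\ge\tau$, then $\rho(\tau')\le2\rho(\tau)$.*

*Proof.* If time is integrated against Lebesgue measure, the form in (2) has norm at most $\tau\chi_\tau$ on windows of length $\tau$. Cover each window of length $\tau'$ by $r=\lceil\tau'/\tau\rceil$ disjoint windows of length $\tau$. The resulting $r\times r$ block form has norm at most $r\tau\chi_\tau\le2\tau'\chi_\tau$. Hence $\chi_{\tau'}(G)\le2\chi_\tau(G)$ for every $G$. ∎

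#### b. Controlling the first two orders

For an interval $I$ of steps, let $S_I=\sum_{k\in I}y_k$. Write $\|X\|_*=(\mathbb E\|X\|^{2n})^{1/2n}$, and set

$$\kappa_m=1+n\rho(mt/N)+\min\{n,n^2/m\}.$$

**Proposition 1.** *Let $I_1,I_1',\dots,I_r,I_r'$ be disjoint intervals of at most $m$ steps, and let $I$ be any interval of at most $m$ steps. Then*

$$\|S_I\|_*\lesssim\sqrt{\kappa_mm},\qquad\Big\|\sum_{\alpha=1}^rS_{I_\alpha}S_{I'_\alpha}\Big\|_*\lesssim\kappa_mm\sqrt r.$$

We adapt the method of [13] to the discrete sample space. Let $\mathcal F$ be the Hilbert space of $\mathbb C^{2^n}$-valued functions of $(j_1,\dots,j_N)$, with the mean square norm. Random matrices act on it by multiplication. Let $\mathsf P_k$ average over $j_k$, and put

$$\mathsf Q_k=\mathbb 1-\mathsf P_k,\qquad\mathsf N_I=\sum_{k\in I}\mathsf Q_k,\qquad\mathsf N=\sum_{k=1}^N\mathsf Q_k.$$

Take a minimizer $G$ in (3) at $\tau=mt/N$. Abbreviate $\chi=\chi_\tau(G)$ and $\nu=\nu(Y-G)$. Since $\nu\le1$, we have $\nu(G)\le4$.

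Define $g_k=g_k(j_k)$ from $G$ as $y_k$ was defined from $Y$. Operator convexity of the square gives $\|\mathbb Eg_k^2\|\le4$ and $\|\mathbb E(y_k-g_k)^2\|\le\nu$. Because both matrices are centered,

$$y_k=\mathsf C_k+\mathsf C_k^\dagger+\mathsf B_k,$$

where

$$\mathsf C_k=g_k\mathsf P_k,\qquad
\mathsf B_k=\mathsf Q_k(y_k-g_k)\mathsf P_k+\mathsf P_k(y_k-g_k)\mathsf Q_k+\mathsf Q_ky_k\mathsf Q_k.$$

The operator $\mathsf C_k$ raises $\mathsf N$ by exactly one. A subscript $I$ on these operators denotes the sum over $k\in I$.

**Lemma 2.** *For equal or disjoint intervals $I,I'$ of at most $m$ steps,*

$$|\langle\mathsf C_I\psi,\mathsf C_{I'}\phi\rangle|\le8m\,\mathbf 1_{I=I'}\|\psi\|\|\phi\|+m\chi\,\|\mathsf N_{I'}^{1/2}\psi\|\,\|\mathsf N_I^{1/2}\phi\|.$$

*Proof.* Let $\mathsf a_{k,j}\phi$ be $\mathsf Q_k\phi$ with the variable $j_k$ frozen to $j$. Then

$$\mathsf C_k^\dagger=\sum_jp_jg_k(j)\,\mathsf a_{k,j},\qquad\sum_jp_j\|\mathsf a_{k,j}\phi\|^2=\|\mathsf Q_k\phi\|^2.$$

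For $k\ne l$, the operators $\mathsf a_{k,j}$ and $\mathsf a_{l,j'}^\dagger$ act on different variables and commute. Therefore $\langle\mathsf C_k\psi,\mathsf C_l\phi\rangle$ equals

$$M_{kl}=\sum_{j,j'}p_jp_{j'}\langle\mathsf a_{l,j'}\psi,\ g_k(j)g_l(j')\,\mathsf a_{k,j}\phi\rangle.$$

For $k=l$, Cauchy–Schwarz bounds both quantities by $4\|\psi\|\|\phi\|$. Replacing one by the other accounts for the first term of the claim.

Now apply (2) on windows containing the steps of $I$ and $I'$. Take $\phi(j,s)=\mathsf a_{k,j}\phi$ when $s$ lies in step $k\in I$, and zero otherwise. Define $\psi(j',s')$ in the same way on $I'$. Vectors in $\mathcal F$ are allowed, since tensoring with an identity preserves operator norms.

The expectation in (2) is $m^{-2}\sum_{k\in I,l\in I'}M_{kl}$. The mean squared norms of the two test functions are $m^{-1}\|\mathsf N_I^{1/2}\phi\|^2$ and $m^{-1}\|\mathsf N_{I'}^{1/2}\psi\|^2$. This gives the second term. ∎

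*Proof of Proposition 1.* Let $X$ be either matrix in the statement. We have

$$\|X\|^{2n}\le\operatorname{tr}(X^\dagger X)^n=\sum_e\|\cdots X^\dagger Xe\|^2,$$

with $n$ alternating factors and $e$ running over an orthonormal basis. Constant functions have $\mathsf N=0$. At most $2n$ factors $y_k$ act on them here, and each raises $\mathsf N$ by at most one.

We may therefore compress every $y_k$, $\mathsf C_k$ and $\mathsf B_k$ to the subspace $\mathsf N\le2n$, and we do so from now on. Then $\|X\|_*$ is at most $\sqrt2$ times the norm of the resulting operator. Lemma 2 remains valid, because the compression of $\mathsf C_I$ is $\mathsf C_I$ applied after the projection onto $\mathsf N\le2n-1$. Commutation with any $\mathsf Q_k$ is also preserved.

For vectors $\phi_1,\dots,\phi_r$ in this subspace, Lemma 2 and Cauchy–Schwarz give

$$
\Big\|\sum_\alpha\mathsf C_{I_\alpha}\phi_\alpha\Big\|^2
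\le8m\sum_\alpha\|\phi_\alpha\|^2+m\chi\sum_{\alpha,\beta}\|\mathsf N_{I_\beta}^{1/2}\phi_\alpha\|^2
\le m(8+2n\chi)\sum_\alpha\|\phi_\alpha\|^2. \tag{7}
$$

Next let $\Lambda$ contain at most $mr$ steps. Suppose that $\mathsf Z_k$ commutes with $\mathsf Q_k$ and has norm at most $z$. For unit vectors $\psi,\phi$,

$$|\langle\psi,\mathsf B_k\mathsf Z_k\phi\rangle|\le z\big(\sqrt\nu\,\|\mathsf Q_k\psi\|+\sqrt\nu\,\|\mathsf Q_k\phi\|+2\|\mathsf Q_k\psi\|\|\mathsf Q_k\phi\|\big).$$

Since $\sum_{k\in\Lambda}\|\mathsf Q_k\psi\|^2\le\min\{2n,mr\}$, summation yields

$$
\Big\|\sum_{k\in\Lambda}\mathsf B_k\mathsf Z_k\Big\|\le2z\big(\sqrt{2n\nu mr}+\min\{2n,mr\}\big)\lesssim z\sqrt{\kappa_mmr}. \tag{8}
$$

Put $\mathsf F_I=\mathsf C_I+\mathsf C_I^\dagger$. With $r=1$, (7) and (8) bound the norms of $\mathsf C_I$, $\mathsf F_I$ and $S_I$ by $C\sqrt{\kappa_mm}$. This proves the first claim. For the second, expand

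$$S_IS_{I'}=\mathsf B_IS_{I'}+(\mathsf B_{I'}\mathsf F_I)^\dagger+\mathsf C_I\mathsf F_{I'}+(\mathsf C_{I'}\mathsf C_I)^\dagger+\mathsf C_I^\dagger\mathsf C_{I'},$$

and sum over the $r$ pairs. The first two sums are $O(\kappa_mm\sqrt r)$ by (8). The next two obey the same bound by (7). By Lemma 2 and Cauchy–Schwarz, the last has norm at most $2nm\chi\le2\kappa_mm$. ∎

#### c. From two orders to the full product

*Proof of Theorem 1.* Put $\xi=\theta\sqrt{\kappa N}$. The hypothesis makes $\xi$ at most a small constant times $\epsilon$.

Halve $\{1,\dots,N\}$ repeatedly, as evenly as possible, until single steps remain. Intervals at depth $\ell$ have at most $m_\ell=\lceil N2^{-\ell}\rceil\le3N2^{-\ell}$ steps. We claim that

$$
\kappa_{m_\ell}\lesssim\kappa\,2^{\ell/4}. \tag{9}
$$

If $2^\ell\le n^4$, this follows from Lemma 1 and $N\ge n^6$. Otherwise it follows from $\kappa_m\le3n$.

Let $R_I=\sum_{k>l;\ k,l\in I}y_ky_l$. Group its summands by the depth at which $k$ and $l$ are first separated. If $I$ has depth $\ell$, the contribution of depth $\ell+d$ is a sum over at most $2^d$ pairs of siblings. Proposition 1 and (9) give

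$$
\theta\|S_I\|_*\lesssim\xi\,2^{-3\ell/8},\qquad
\theta^2\|R_I\|_*\lesssim\xi^2\sum_{d\ge1}2^{-3(\ell+d)/4}2^{d/2}\lesssim\xi^22^{-3\ell/4}. \tag{10}
$$

Let $W_I$ be the ordered product of the $w_k$ in $I$. Set $T_I=\mathbb 1-i\theta S_I-\theta^2R_I$ and $r_I=\|W_I-T_I\|$. If $I$ has earlier half $1$ and later half $2$, then

$$T_2T_1-T_I=i\theta^3(S_2R_1+R_2S_1)+\theta^4R_2R_1.$$

Call the norm of this matrix $e_I$. The halves are independent, so (10) gives $\|e_I\|_*\lesssim\xi^32^{-9\ell/8}$.

We also have $W_2W_1-T_2T_1=(W_2-T_2)W_1+T_2(W_1-T_1)$. Unitarity gives $\|T_2\|\le1+r_2$, and hence

$$1+r_I\le(1+r_1)(1+r_2)(1+e_I).$$

Iterate down the tree and use (6) at the leaves. Dropping the subscript for the whole interval, we obtain

$$
r\le e^\Sigma-1,\qquad\Sigma=2N\theta^2+\sum_Ie_I,\qquad
\|\Sigma\|_*\lesssim\xi^2+\xi^3\sum_{\ell\ge0}2^{-\ell/8}\lesssim\xi^2. \tag{11}
$$

By Markov's inequality, each of $\|S\|$, $\|R\|$ and $\Sigma$ exceeds $e^2$ times its $\|\cdot\|_*$ norm with probability at most $e^{-4n}$. Outside these three events,

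$$\|V-U\|=\|W-\mathbb 1\|\le\theta\|S\|+\theta^2\|R\|+r\lesssim\xi.$$

This is at most $\epsilon$ when the constant in the theorem is large enough. ∎

The lower bounds will use the following by-product.

**Lemma 3 (Linearization).** *For any $H$ and any $N$ with $n\theta^2N\le1$, we have $\mathbb E\|W-\mathbb 1+i\theta S\|\lesssim n\theta^2N$.*

*Proof.* With $\kappa$ replaced by $n$, (9) holds without a condition on $N$. So (10) and (11) hold with $\xi^2=n\theta^2N$. Treating $\Sigma\le1$ and $\Sigma>1$ separately shows that $r\le\Sigma\,(2+\theta\|S\|+\theta^2\|R\|)$. Cauchy–Schwarz gives $\mathbb Er\lesssim\xi^2$. Finally, $\|W-\mathbb 1+i\theta S\|\le r+\theta^2\|R\|$. ∎

### 2. A criterion in the energy eigenbasis

Fix an orthonormal eigenbasis $H|a\rangle=E_a|a\rangle$ and a family $G$. Write $a\sim b$ if $\langle a|G_j|b\rangle\ne0$ for some $j$. Put

$$G_{ab}(j,s)=e^{i(E_a-E_b)s}\langle a|G_j|b\rangle.$$

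Say that a set $\mathcal P$ of pairs has *constant* $v$ if, on every window of length $\tau$ and for all complex coefficients,

$$
\mathbb E\Big|\sum_{(a,b)\in\mathcal P}z_{ab}G_{ab}(x)\Big|^2\le v\sum_{(a,b)\in\mathcal P}|z_{ab}|^2. \tag{12}
$$

By Cauchy–Schwarz, constants add under disjoint unions. The next lemma localizes the argument of [13, Proposition 1.3], which uses all pairs at once.

**Lemma 4.** *If $\mathcal P_c=\{(a,b):a\sim b\sim c\}$ has constant $v$ for every eigenstate $c$, then $\chi_\tau(G)\le v$.*

*Proof.* The dual form of (12) is $\sum_{\mathcal P_c}|\mathbb E\,G_{ab}f|^2\le v\,\mathbb E|f|^2$. The expectation in (2) equals

$$\sum_{a\sim b\sim c}\mathbb E[G_{ab}(x)\phi_c(x)]\ \overline{\mathbb E[G_{cb}(x')\psi_a(x')]}.$$

Apply Cauchy–Schwarz to this sum. Use the dual bound for each fixed $c$ in the first factor, and for each fixed $a$ in the second. ∎

### 3. Proofs of Theorems 2 and 3

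Bounds of the following type are known [21–23]. We include a short proof.

**Lemma 5.** *For the Hamiltonian (4) and any unit vectors $a,b$, we have $\sum_Ap_A|\langle a|Y_A|b\rangle|^2\le32\eta$.*

*Proof.* Let $B$ be the maximum norm of $h=\sum f_{\mu ijk}\gamma_\mu\gamma_i\gamma_j\gamma_k$ over real antisymmetric tensors with $\|f\|_2=1$. Write $h=\sum_\mu\gamma_\mu T_\mu$, where $T_\mu=\sum f_{\mu ijk}\gamma_i\gamma_j\gamma_k$ is anti-Hermitian. Distinct cubic monomials anticommute unless they share exactly one index. Therefore

$$\sum_\mu T_\mu^2=-6\cdot\mathbb 1+9\sum_{j,k,l,m\text{ distinct}}\Big(\sum_{\mu,i}f_{\mu ijk}f_{\mu ilm}\Big)\gamma_j\gamma_k\gamma_l\gamma_m.$$

The tensor in parentheses has Euclidean norm at most one, and so does its antisymmetrization. Thus

$$\|h\|^2\le2n\Big\|\sum_\mu T_\mu^\dagger T_\mu\Big\|\le2n(6+9B).$$

It follows that $B\le19n$. Accounting for the $24$ orderings of a set gives $\|\sum_{|A|=4}x_A\Gamma_A\|\le4n\|x\|_2$ for real $x$.

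The normal form of a quadratic Hamiltonian gives $\|\sum_{|A|=2}x_A\Gamma_A\|\le\sqrt n\|x\|_2$. Apply duality to real and imaginary parts. Then $\sum_A|\langle a|\Gamma_A|b\rangle|^2$ is at most $2n$ in degree two and $32n^2$ in degree four. Insert the weights $p_A=|J_A|/\lambda$. Centering only decreases the second moment. ∎

The genericity argument below follows that of Huang and Harrow for the complex SYK model [24]. They also used nondegenerate gaps to bound late-time out-of-time-order correlators at infinite temperature [25].

*Proof of Theorem 2.* We first show that, almost everywhere, the eigenvalues admit labels $a\in\{\pm1\}^n$ such that

$$
a\ne\pm b\ \text{ and }\ E_a-E_b=E_{a'}-E_{b'}\quad\Longrightarrow\quad a'=\pm a,\ \ b'=\pm b. \tag{13}
$$

Let $Z_k=i\gamma_{2k-1}\gamma_{2k}$ and $D=\sum_{k<l}d_{kl}Z_kZ_l$, with rationally independent $d_{kl}$. For $D$, equality of two gaps means

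$$a_ka_l-b_kb_l=a'_ka'_l-b'_kb'_l\quad\text{for all }k<l.$$

The left side is $\pm2$ across the nontrivial cut defined by $\{k:a_k\ne b_k\}$. Hence $a_ka_l=a'_ka'_l$ and $b_kb_l=b'_kb'_l$ across this cut. A complete bipartite graph is connected, so (13) holds for $D$.

By Fact 2, for any $H_0$ it holds for $H_0+D/u$ outside a countable set of $u$. The condition is open, hence measurable, and $D$ is purely quartic. Fubini's theorem proves the claim.

Let $G$ be $Y$ with its diagonal $2\times2$ blocks $\{a,-a\}$ removed. Bounding each block of $\sum_Ap_A(Y_A-G_A)^2$ by its trace, Lemma 5 gives $\nu(Y-G)\le128\eta$.

By (13), the remaining pairs split into four classes, each with distinct frequencies. Let $\delta>0$ be the least separation within a class. For $\tau\ge1/\delta$, apply Fact 1 for each $A$ and sum using Lemma 5. Each class has constant $O(\eta)$, so Lemma 4 gives $\rho(\tau)\lesssim\eta$. Theorem 1 now applies with $t_0=\max\{n^4/\delta,\ n^3/\lambda\}$. ∎

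*Proof of Theorem 3.* The quartic monomials in the two bases are related by the orthogonal transformation $\tilde\Gamma_{A'}=\sum_A\det(O_{A',A})\Gamma_A$. Each $J_A$ is thus a centered Gaussian of variance $O(n^{-2})$, and $\sum J_A^2=\sum w_{kl}^2$. Since $\lambda\ge\sum J_A^2/\max|J_A|$, with probability $1-O(1/n)$ we have

$$p_{\max}\le\frac{\max J_A^2}{\sum J_A^2}\lesssim\frac{\log n}{n^4},\qquad\lambda\ge1.$$

Consider also the sums $\sum_{k\in F,l\in F'}w_{kl}b_kb_l$, where $w_{lk}=w_{kl}$ and the $b_k$ are signs. Here $F,F'$ are disjoint and nonempty, with $|F|\le4$ and $|F'|\le8$. There are $O(n^{12})$ such sums, each Gaussian with variance at least one. With probability $1-O(1/n)$, all have modulus at least $n^{-13}$. Assume both events, and let $\tau\ge n^{13}$.

Use the joint eigenbasis of the $\tilde Z_k$, and let $G$ be the off-diagonal part of $Y$. Lemma 5 gives $\nu(Y-G)\le32n^2p_{\max}$. Since $H$ is diagonal, $G_A$ is the off-diagonal part of $\pm\Gamma_A$.

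Fix $c$, and define the linear functional

$$\ell_s(X)=\sum_{(a,b)\in\mathcal P_c}z_{ab}e^{i(E_a-E_b)s}\langle a|X|b\rangle.$$

By orthogonality of the change of basis, the left side of (12) is at most

$$p_{\max}\sum_{A'}\mathbb E_s|\ell_s(\tilde\Gamma_{A'})|^2.$$

Each $\tilde\Gamma_{A'}$ flips a fixed set $F$ of at most four signs, up to a phase. The case $F=\emptyset$ contributes nothing. Each nonempty $F$ comes from $O(n)$ monomials. The frequency of this flip at $b$ is $-2\sum_{k\in F,l\notin F}w_{kl}b_kb_l$.

Split the neighbors $b$ of $c$ into at most sixteen classes according to their signs on $F$. Two members of a class differ in at most eight places, all outside $F$. Their frequencies therefore differ by four times one of the sums above. By Fact 1, $\mathcal P_c$ has constant $O(np_{\max})$.

Lemma 4 gives $\rho(\tau)\lesssim n^2p_{\max}\lesssim1/n$. Apply Theorem 1. ∎

### 4. Proof of Theorem 4

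#### a. The eigenbasis at weak interaction

Regard down spins as particles. In the sector with $M$ particles, the free momenta are

$$\mathcal K_M=\{q\in[0,2\pi):e^{inq}=(-1)^{M-1}\}.$$

At $\Delta=0$, the Slater determinants $|a\rangle_0$, indexed by the $M$-element subsets $a\subset\mathcal K_M$, form an eigenbasis. Put $\zeta_a=\sum_{q\in a}e^{iq}$.

We use the coordinate Bethe ansatz [26], whose completeness on the ring is also studied in [27]. What we need is an operator norm estimate for the whole basis.

**Lemma 6.** *Let $n$ be odd and $|\Delta|\le cn^{-3}$. There is a unitary $T$ with $\|T-\mathbb 1\|\lesssim n^3|\Delta|$ such that each $T|a\rangle_0$ is an eigenvector of $H$, with energy*

$$
E_a=e_M+2\operatorname{Re}\zeta_a-\frac{2\Delta}n|\zeta_a|^2+O(n^4\Delta^2). \tag{14}
$$

*Here $e_M$ is constant on each sector.*

*Proof.* Define

$$s(k,l)=1-\frac{2\Delta e^{ik}}{1+e^{i(k+l)}}=1-\Delta\frac{e^{i(k-l)/2}}{\cos\frac{k+l}2},\qquad\vartheta(k,l)=\arg s(k,l).$$

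We use these functions only where $s$ is close to one. There $\vartheta(l,k)=-\vartheta(k,l)$. Consider

$$f(x)=\sum_{P\in S_M}\operatorname{sgn}(P)\exp\Big(i\sum_\alpha k_{P\alpha}x_\alpha+i\sum_{\alpha<\beta}\vartheta(k_{P\alpha},k_{P\beta})\Big).$$

This solves the free hopping equation with energy $2\sum_\alpha\cos k_\alpha$. Pair permutations that differ by an adjacent transposition. In any two adjacent arguments, this gives

$$f(x,x)+f(x+1,x+1)=2\Delta f(x,x+1).$$

So the forbidden hops reproduce the interaction energy. The periodicity condition $f(x_2,\dots,x_M,x_1+n)=f(x_1,\dots,x_M)$ holds if

$$
k_\alpha=q_\alpha+\frac2n\sum_\beta\vartheta(k_\alpha,k_\beta),\qquad q_\alpha\in\mathcal K_M. \tag{15}
$$

In that case the restriction of $f$ to $1\le x_1<\dots<x_M\le n$ satisfies $Hf=Ef$, with $E=\Delta(n/2-2M)+2\sum_\alpha\cos k_\alpha$.

*Solving (15).* Each sum $q_\alpha+q_\beta$ lies in $\frac{2\pi}n\mathbb Z$. Since $n$ is odd, it is at least $\pi/n$ away from every odd multiple of $\pi$. On the box $\max_\alpha|k_\alpha-q_\alpha|\le1/(2n)$, we therefore have $|\cos\frac{k_\alpha+k_\beta}2|\ge1/(2n)$. Consequently

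$$|\vartheta|\lesssim n|\Delta|,\qquad|\nabla\vartheta|\lesssim n^2|\Delta|.$$

The right side of (15) is a contraction of the box into itself. Its unique fixed point $k(q)$ is equivariant under permutations of $q$. It obeys $|k_\alpha-q_\alpha|\lesssim n|\Delta|$. Substituting this estimate back gives

$$k_\alpha-q_\alpha=-\frac{2\Delta}n\sum_\beta\frac{\sin\frac{q_\alpha-q_\beta}2}{\cos\frac{q_\alpha+q_\beta}2}+O(n^3\Delta^2).$$

Expand the cosines and symmetrize in $\alpha,\beta$:

$$2\sum_\alpha\cos k_\alpha=2\operatorname{Re}\zeta_a+\frac{4\Delta}n\sum_{\alpha,\beta}\sin^2\frac{q_\alpha-q_\beta}2+O(n^4\Delta^2).$$

The double sum equals $(M^2-|\zeta_a|^2)/2$. This proves (14).

*Comparing the bases.* Let $F_{xq}=n^{-M/2}e^{iq\cdot x}$. Its rows are indexed by all $x\in\{1,\dots,n\}^M$, and its columns by ordered tuples of distinct free momenta. Then $F$ is an isometry. Put $\tilde F_{xq}=F_{xq}e^{i\Phi(x,q)}$, where

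$$\Phi(x,q)=\sum_\alpha(k_\alpha-q_\alpha)x_\alpha+\frac12\sum_{\alpha,\beta}\vartheta(k_\alpha,k_\beta)\operatorname{sgn}(x_\beta-x_\alpha),\qquad k=k(q).$$

Each summand is a function of $x$ times a function of $q$. Entrywise multiplication by such a product is left and right multiplication by diagonal matrices. Hence entrywise multiplication by $\Phi$ multiplies operator norms by at most $Cn^3|\Delta|$. The exponential series gives $\|\tilde F-F\|\lesssim n^3|\Delta|$.

Both matrices are invariant under simultaneous permutations of $x$ and $q$. They therefore restrict to maps between the antisymmetric subspaces. In the standard orthonormal bases, $F$ restricts to the unitary Slater matrix $B_0$. The matrix $\tilde F$ restricts to the square matrix $B$ whose columns are the vectors $n^{-M/2}f$.

Thus $\|B-B_0\|\lesssim n^3|\Delta|$, and $B$ is invertible. We have $HB=BE$ with $E$ real and diagonal, so $B^\dagger B$ commutes with $E$. The unitary $\tilde B=B(B^\dagger B)^{-1/2}$ then also satisfies $H\tilde B=\tilde BE$. Moreover $\|\tilde B-B\|\le\|B-B_0\|$. Take $T=\tilde BB_0^\dagger$ in each sector. ∎

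#### b. Separating the frequencies

*Proof of Theorem 4.* Let $Y^0$ be the error family at $\Delta=0$, and take $G_j=TY_j^0T^\dagger$. Since $\|Y_j-Y_j^0\|\lesssim|\Delta|$, Lemma 6 gives $\nu(Y-G)\lesssim n^6\Delta^2\lesssim1/n$.

In each sector, the Jordan–Wigner and Fourier transformations give

$$Y_j^0=\frac1n\sum_{k\ne l\in\mathcal K_M}e^{i(l-k)j}(e^{il}+e^{-ik})\,\hat c_k^\dagger\hat c_l.$$

The terms $k=l$ have been cancelled by centering. In the eigenbasis of Lemma 6, $a\sim b$ thus implies that $a$ arises from $b$ by one hop $l\to k$. The matrix element is $e^{i(l-k)j}$ times a number of modulus at most $2/n$ that does not depend on $j$. With $u=e^{ik}-e^{il}$, (14) gives

$$
E_a-E_b=2\operatorname{Re}u-\frac{2\Delta}n\big(|u|^2+2\operatorname{Re}(\bar u\,\zeta_b)\big)+O(n^4\Delta^2). \tag{16}
$$

Call a difference of two distinct $n$th roots of unity a *chord*. Since $n$ is odd, $u$ and $\bar u$ are chords in every sector. For any two chords, there are integers $m_1,m_2\not\equiv0\pmod n$ and $m_3$ such that

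$$
|\operatorname{Re}(uu')|=4\Big|\sin\frac{\pi m_1}n\,\sin\frac{\pi m_2}n\,\cos\frac{\pi m_3}n\Big|\ge\frac{16}{n^3}. \tag{17}
$$

The bound on the cosine again uses that $n$ is odd.

Fix an eigenstate $c$. A pair in $\mathcal P_c$ is described by a hop $l'\to k'$ from $c$ to $b$, followed by a hop $l\to k$ from $b$ to $a$. Divide $\mathcal P_c$ into at most $n$ classes according to $l'$. Within a class, pairs with different transfers $k-l \bmod 2\pi$ are orthogonal after averaging over $j$. Two distinct pairs with the same transfer fall under one of two cases.

1. Their second hops start at different momenta $l_1,l_2$. Then $u_1-u_2=(e^{i(k-l)}-1)(e^{il_1}-e^{il_2})$ is a product of chords. By (16) and (17), the frequencies differ by at least $32n^{-3}-O(|\Delta|)$.
2. Their second hops agree, and their first hops end at different momenta $k_1',k_2'$. Then $\zeta_{b_1}-\zeta_{b_2}=e^{ik_1'}-e^{ik_2'}$ is a chord. The frequencies differ by at least $64|\Delta|n^{-4}-O(n^4\Delta^2)$.

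Under the hypothesis on $\Delta$, both differences are at least $\delta=|\Delta|n^{-4}$. The hypothesis on $t$ says that $\tau=t/n^4\ge1/\delta$. By Fact 1, each class has constant $4(1+2\pi)/n^2$. Adding the classes and applying Lemma 4 gives $\chi_\tau(G)\le30/n$. Hence $\kappa=O(1)$. Since $\lambda t\ge n^3$, Theorem 1 completes the proof. ∎

## Appendix C: Lower bounds

### 1. Free fermions

*Proof of Theorem 5.* Constants in this proof may depend on $K$. For an antisymmetric $2n\times2n$ matrix $b$, put $q(b)=\frac14\sum b_{\mu\mu'}\gamma_\mu\gamma_{\mu'}$. This map preserves commutators.

If $b$ is also Hermitian, with eigenvalues $\pm\omega_1,\dots,\pm\omega_n$, then $q(b)$ has eigenvalues $\frac12\sum_k\pm\omega_k$. Fixing the fermion parity fixes only the product of the signs. On either parity sector, therefore,

$$
\|q(b)\|\ge\tfrac14(1-2/n)\operatorname{tr}|b|. \tag{18}
$$

In both models, $\hat h_j=q(b_j)$ on the odd parity sector. The Hermitian matrices $b_j$ are mutually orthogonal in the trace inner product, and

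$$\|b_j\|\le2,\qquad4\le\operatorname{tr}b_j^2\le8,\qquad\Big\|\sum_jp_jb_j^2\Big\|\le\frac{4K}n,\qquad p_j\le\frac Kn.$$

Let $\bar b=\sum_jp_jb_j$, so that $\operatorname{tr}\bar b^2\le8K/n$. On this sector $y_k=q(\beta_k)$, where $\beta_k$ is the average of $e^{iu\bar b}(b_{j_k}-\bar b)e^{-iu\bar b}$ over $u\in[(k-1)\theta,k\theta]$. Since $n$ is large and $\theta$ is small,

$$\operatorname{tr}\beta_k^2\ge1,\qquad\operatorname{tr}\beta_k^4\lesssim1,\qquad\|\mathbb E\beta_k^2\|\le4K/n.$$

Let $\beta=\sum_{k\le m}\beta_k$, with $n\le m\le N$. The summands are independent and centered. Using $\operatorname{tr}(XYXY)\le\operatorname{tr}(X^2Y^2)$ for Hermitian matrices, we obtain

$$\mathbb E\operatorname{tr}\beta^2\ge m,\qquad
\mathbb E\operatorname{tr}\beta^4\le\sum_k\mathbb E\operatorname{tr}\beta_k^4+3\operatorname{tr}\Big(\sum_k\mathbb E\beta_k^2\Big)^2\lesssim\frac{m^2}n.$$

Hölder's inequality gives

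$$\mathbb E\operatorname{tr}|\beta|\ge\frac{(\mathbb E\operatorname{tr}\beta^2)^{3/2}}{(\mathbb E\operatorname{tr}\beta^4)^{1/2}}\gtrsim\sqrt{nm}.$$

Let $W_m=w_m\cdots w_1$ and $\xi=\theta\sqrt{nm}$. Apply (18), and apply Lemma 3 to the first $m$ steps. For $\xi\le1$, this gives

$$\mathbb E\|W_m-\mathbb EW_m\|\ge c_1\xi-C\xi^2.$$

The right side is at least $c_1\xi/2$ when $\xi\le c_2$, for a small constant $c_2$. Choose $m=\min\{N,\lfloor c_2^2/(n\theta^2)\rfloor\}$. The hypothesis on $N$ ensures that $m\ge n$. Moreover $\min\{\theta\sqrt{nN},c_2/2\}\le\xi\le c_2$.

Finally, resample the first $m$ steps to obtain $W_m'$ and $W'$. Unitary invariance and Jensen's inequality give

$$2\,\mathbb E\|W-\mathbb 1\|\ge\mathbb E\|W-W'\|=\mathbb E\|W_m-W_m'\|\ge\mathbb E\|W_m-\mathbb EW_m\|.$$

This proves the claim. ∎

### 2. Early times on a chain

*Proof of Theorem 6.* By Lemma 3, it is enough to bound $\liminf_N\mathbb E\|S\|/\sqrt N$ from below. Write $y_k=z_k-H/\lambda$, so that $z_k$ is a short time average of an evolved bond term. By Fact 3,

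$$2\,\mathbb E\|S\|\ge\mathbb E\Big\|\sum_k\varepsilon_kz_k\Big\|-\sqrt N.$$

Take $w=\lceil C(t+\log n)\rceil$ as in Fact 4. The claim is trivial if $n<4w$. Otherwise choose $\lfloor n/(4w)\rfloor$ arcs of $w$ bonds whose $w$-neighborhoods are disjoint.

Delete the steps whose bond lies outside these arcs. Averaging over their signs shows that this cannot increase the expected norm. Replace each remaining $z_k$ by its local approximation $z_k'$ from Fact 4. By Fact 3, this changes the expected norm by $O(\sqrt{N/n})$.

What remains is a sum of traceless Hermitian operators $X_\alpha$ with disjoint supports, one for each arc. Their spectral diameters add, so $\|\sum_\alpha X_\alpha\|\ge\frac12\sum_\alpha\|X_\alpha\|$.

For large $N$, each $z_k'$ satisfies $2^{-n}\operatorname{tr}(z_k')^2\gtrsim1$. The fraction of steps in a given arc tends to $w/n$. Fact 3 then gives $\mathbb E\|X_\alpha\|\gtrsim\sqrt{Nw/n}$. Summing over the arcs yields $\liminf_N\mathbb E\|S\|/\sqrt N\ge c\sqrt{n/w}-C$. ∎
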